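\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rk}}
\newcommand{\spa}{\operatorname{span}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ls}{\operatorname{LS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mR}{\mathcal{R}}
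\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bSigma}{\bm{\Sigma}}

\begin{document}

\title{A short proof of the convergence rate of partial least squares \\ in the extended latent factor model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended latent factor model of Finocchio and Krivobokova allows features of arbitrarily large variance to be irrelevant for the response. Their main theorem bounds, with high probability, the distance between the sample partial least squares (PLS) estimator and the latent coefficient vector. A short and self-contained proof of this theorem is given. One algebraic identity for projected normal equations controls both the latent bias and the sampling error, so that no perturbation theory for pseudoinverses or Krylov bases is needed. Early stopping is handled by the sign of one inner product, and the sample moments by Gaussian integration by parts. The argument also gives smaller constants and requires two moments instead of four.
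\end{abstract}

\section{Introduction}\label{sec:intro}
In molecular-dynamics data, the largest motions of a protein need not be those that drive the function under study. \cite{krivobokova2012} found that Partial Least Squares (PLS), which goes back to \cite{wold1966}, is then far more effective than regression on principal components. To explain this, \cite{fk2023} introduced the extended latent factor model
\begin{align*}
    \bx=\bx_{y}+\bx_{y^\bot},\quad \bx_{y}=\bq+\sigma\be,\quad y=\bq^\top\balpha+\eps,
\end{align*}
where $\bq$ has low-rank covariance and the irrelevant features $\bx_{y^\bot}$ have unrestricted variance. Their main result, Theorem~3.8, is a finite-sample bound on the error of sample PLS with respect to the latent coefficients, for any number of components up to the latent rank. Earlier, \cite{singer2016} had obtained rates under the classical latent factor model and \cite{cook2019} had studied the asymptotic prediction risk. Bounds under fixed design are due to \cite{castelli2024} and \cite{castelli2026}.

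The only derivation of this theorem known to us is the original one. It combines a population bound and a sample bound, both imported from the general theory of reduction algorithms by \cite{fk2025}. The underlying perturbation analysis extends the bounds of \cite{wei1989} for rank-deficient least squares, and draws on \cite{carpraux1996} and \cite{kuznetsov1997} for the stability of Krylov spaces. The 2026 revision of \cite{fk2025} gives a different sample rate, under more than four moments, and does not contain the theorem.

We prove the theorem from first principles, with two simplifications. The first is to avoid comparing pseudoinverses. A PLS solution solves a linear system compressed to a subspace. Adding a multiple of the identity on the orthogonal complement makes the system invertible and leaves its solution unchanged. When the multiple is the smallest eigenvalue of the compression, the one-line identity in Equation~\eqref{eq:identity} yields both the population bound and the sample bound. The second is to treat the sample features as a whole. The original rate is expressed through three blocks of features and their fourth moments. These play no role in our argument, and appear only when we compare constants at the end.

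Several ingredients are classical, and we prove them in the form required. Completing a compression by the identity is the idea behind the constrained inverse of \cite{bott1953}. The monotonicity that handles early stopping is due to \cite{hestenes1952} and \cite{steihaug1983}, see \cite{dejong1995} for PLS. The covariance bound is that of \cite{rudelson1999}, in the heavy-tailed form given by \cite{vershynin2012}. We obtain it by specializing to rank-one matrices the integration-by-parts argument presented by \cite{tropp2018} and \cite{vanhandel2017}.

\section{Extended Latent Factor Framework}\label{sec:elf}
The setting is that of \cite{fk2023}. We shorten their $\bSigma_{\bx}$, $\bm{\sigma}_{\bx,y}$, $r_{\bx}$, $r_{\bq}$ to $\bSigma$, $\bb$, $d$, $r$. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\mR(\cdot)$ is the range and $\lambda_{j}(\cdot)$ is the $j$-th largest eigenvalue.

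\begin{assumption}[Model-Free, 2nd moments]\label{ass:2nd}
    The pair $(\bx,y)\in\R^p\times\R$ is centered and square integrable, with $\bSigma:=\E(\bx\bx^\top)$ of rank $d$, $\bb:=\E(\bx y)\neq\bzero$ and $\sigma_{y}^2:=\E(y^2)$.
\end{assumption}

Since $\E(\bv^\top\bx)^2=0$ for $\bv$ in the kernel of $\bSigma$, we have $\bx\in\mR(\bSigma)$ almost surely, and hence $\bb\in\mR(\bSigma)$. For any matrix $\bA$, the Krylov spaces
\begin{align*}
    \mK_{s}(\bA,\bb):=\spa\{\bb,\bA\bb,\ldots,\bA^{s-1}\bb\}
\end{align*}
gain one dimension at each step until they become $\bA$-invariant, and are constant afterwards.

The \textit{relevant subspace} $\mB_{y}$ is the smallest subspace of $\mR(\bSigma)$ such that, with $\bx_{y}$ the orthogonal projection of $\bx$ onto it, the remainder $\bx_{y^\bot}:=\bx-\bx_{y}$ is uncorrelated with $y$ and with $\bx_{y}$. These two conditions say that the subspace contains $\bb$ and is $\bSigma$-invariant. Thus $\mB_{y}=\mK_{p}(\bSigma,\bb)$, and the covariance $\bSigma_{\bx_{y}}$ agrees with $\bSigma$ on $\mB_{y}$. With $r_{y}:=\dim(\mB_{y})$, it follows that
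\begin{align}\label{eq:adapt}
    \mB_{s}:=\mK_{s}(\bSigma,\bb)=\mK_{s}(\bSigma_{\bx_{y}},\bb),\quad \dim(\mB_{s})=s,\quad 1\leq s\leq r_{y}.
\end{align}

\begin{assumption}[Extended Latent Factor Model]\label{ass:elfm}
    Assumption~\ref{ass:2nd} holds, $\bx_{y}=\bq+\sigma\be$ and $y=\bq^\top\balpha+\eps$, where $\sigma\geq0$ and $\bq,\be,\eps$ are independent, centered and square integrable. The covariances of $\bq$ and $\be$ satisfy $\mR(\bSigma_{\bq})\subseteq\mB_{y}$ and $\|\bSigma_{\be}\|=1$. With $r:=\rank(\bSigma_{\bq})$, one has $\mK_{r}(\bSigma_{\bq},\bb)=\mR(\bSigma_{\bq})$.
\end{assumption}

The last condition is the standing convention in Section~2.2 by \cite{fk2023}. The model gives $r\leq r_{y}$, $\bSigma_{\bx_{y}}=\bSigma_{\bq}+\sigma^2\bSigma_{\be}$ and $\bb=\bSigma_{\bq}\balpha$. The target is the minimum-norm latent least-squares solution $\balpha_{\ls}$, that is, the unique vector in $\mR(\bSigma_{\bq})$ with $\bSigma_{\bq}\balpha_{\ls}=\bb$.

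\section{Partial Least Squares}\label{sec:pls}
The bounds are stated in terms of the stability constants from Definition~3 by \cite{fk2025}. Let $\bA$ be positive semidefinite and let $\mK_{s}(\bA,\bb)$ have dimension $s$ and orthogonal projection $\bU$. A number $C\geq1$ is a \textit{stability constant} of $\mK_{s}(\bA,\bb)$ if
\begin{align}\label{eq:stab}
    \|\wt{\bU}-\bU\|\leq C\,\eps(\wt{\bA},\wt{\bb};\bA,\bb),\quad
    \eps(\wt{\bA},\wt{\bb};\bA,\bb):=\frac{\|\wt{\bA}-\bA\|}{\|\bA\|}\vee\frac{\|\wt{\bb}-\bb\|}{\|\bb\|},
\end{align}
whenever $\wt{\bA}$ is positive semidefinite and $\mK_{s}(\wt{\bA},\wt{\bb})$ has dimension $s$ and orthogonal projection $\wt{\bU}$. Such constants always exist, see Lemma~\ref{lem:stab}. We let $C_{r}$ be any stability constant of $\mK_{r}(\bSigma_{\bq},\bb)$ and $\wt{C}_{s}$ any stability constant of $\mK_{s}(\bSigma,\bb)$. In particular, the smallest ones are allowed.

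\subsection{Population Partial Least Squares}\label{sec:pls:pop}
Let $\bU_{s}$ be the orthogonal projection onto $\mB_{s}$, for $1\leq s\leq r_{y}$. As in \cite{helland1990}, the population PLS solution $\bbeta_{s}$ minimizes $\E(y-\bx^\top\bbeta)^2$ over $\bbeta\in\mB_{s}$. Since $\mB_{s}\subseteq\mR(\bSigma)$, we have $\mu_{s}:=\lambda_{s}(\bU_{s}\bSigma\bU_{s})>0$, and $\bbeta_{s}$ is the unique solution of the normal equation
\begin{align}\label{eq:normal}
    \bU_{s}\bSigma\bbeta_{s}=\bb,\quad \bbeta_{s}\in\mB_{s}.
\end{align}
All theorems of this section are proved in Appendix~\ref{app:proof}. The first is the classical monotonicity property.

\begin{theorem}\label{thm:pop}
    Under Assumption~\ref{ass:2nd}, for all $1\leq s\leq t\leq r_{y}$,
    \begin{align*}
        \|\bbeta_{s}\|^2+\|\bbeta_{t}-\bbeta_{s}\|^2\leq\|\bbeta_{t}\|^2.
    \end{align*}
\end{theorem}

This takes the place of Lemma~A.6 by \cite{fk2023}, which asserts that $\bbeta_{t}-\bbeta_{s}$ is orthogonal to $\mB_{s}$. That orthogonality holds for the inner product induced by $\bSigma$, but not for the Euclidean one. For example, $\bSigma=\diag(1,2)$ and $\bb=(1,1)^\top$ give $\bb^\top(\bbeta_{2}-\bbeta_{1})=1/6$. The inequality above is all that is needed.

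\begin{theorem}\label{thm:pop.elfm}
    Under Assumption~\ref{ass:elfm}, suppose that $\eta:=\{C_{r}+1\}\,\sigma^2/\lambda_{r}(\bSigma_{\bq})<1/2$. Then,
    \begin{align*}
        \|\bbeta_{r}-\balpha_{\ls}\|\leq\eta\,\|\bbeta_{r}\|,\quad \|\bbeta_{r}\|\leq2\,\|\balpha_{\ls}\|.
    \end{align*}
\end{theorem}

Together, the two results bound the relative error of $\bbeta_{s}$ for $\balpha_{\ls}$ by $2\cdot\ind_{\{s<r\}}+2\eta$ for all $s\leq r$. This implies Theorem~3.3 by \cite{fk2023}, under the same signal-to-noise condition.

\subsection{Sample Partial Least Squares}\label{sec:pls:sam}
Let $(\bx_{i},y_{i})$, $1\leq i\leq n$, be i.i.d. copies of $(\bx,y)$, and set
\begin{align*}
    \wh{\bSigma}:=\frac{1}{n}\sum_{i=1}^n\bx_{i}\bx_{i}^\top,\quad \wh{\bb}:=\frac{1}{n}\sum_{i=1}^n\bx_{i}y_{i},\quad \wh{\eps}:=\eps(\wh{\bSigma},\wh{\bb};\bSigma,\bb).
\end{align*}
The sample PLS solution $\wh{\bbeta}_{s}$ is the least-squares fit over $\mK_{s}(\wh{\bSigma},\wh{\bb})$. With $\wh{\bU}_{s}$ the orthogonal projection onto this space, it satisfies $\wh{\bU}_{s}\wh{\bSigma}\wh{\bbeta}_{s}=\wh{\bb}$. We define
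\begin{align}\label{eq:constants}
    R_{n}:=\E\Big(\max_{1\leq i\leq n}\|\bx_{i}\|^2\Big),\quad
    \gamma_{n}:=\frac{11\,\sigma_{y}}{\|\bb\|}\sqrt{\frac{R_{n}(1+2\log d)}{n}},\quad
    \wt{M}_{s}:=2\,\{4\wt{C}_{s}+1\}\,\frac{\|\bSigma\|}{\mu_{s}}.
\end{align}
Here $\wt{M}_{s}$ is the constant of the same name in \cite{fk2023}, whose expression reduces to this one because $\bU_{s}\bb=\bb$ and $\|\bU_{s}\bSigma\bU_{s}\|\leq\|\bSigma\|$.

\begin{assumption}[Sample PLS Algorithm]\label{ass:sam}
    For a given $1\leq s\leq r_{y}$:
    \begin{enumerate}[label=(\roman*),itemsep=0.25em,topsep=0.25em]
        \item the space $\mK_{s}(\wh{\bSigma},\wh{\bb})$ has dimension $s$;
        \item the numbers $\gamma\geq\gamma_{n}$ and $0<\nu<1$ satisfy $\wt{M}_{s}\gamma\leq\nu$.
    \end{enumerate}
\end{assumption}

Condition~(i) follows from the compatibility assumed in the original theorem. It can also be dropped, see Remark~\ref{rem:compat}.

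\begin{theorem}\label{thm:sam}
    Under Assumptions~\ref{ass:2nd} and~\ref{ass:sam}, the event $\{\wh{\eps}\leq\gamma/\nu\}$ has probability at least $1-\nu$. On this event, for all $s\leq t\leq r_{y}$,
    \begin{align*}
        \frac{\|\wh{\bbeta}_{s}-\bbeta_{t}\|}{\|\bbeta_{t}\|}\leq\ind_{\{s<t\}}+\frac{\wt{M}_{s}\gamma}{\nu}.
    \end{align*}
\end{theorem}

No model for the response is involved so far. The choice $t=r$ leads to the latent coefficients.

\begin{theorem}\label{thm:sam.elfm}
    Under the assumptions of Theorems~\ref{thm:pop.elfm} and~\ref{thm:sam}, let $1\leq s\leq r$. On the same event,
    \begin{align*}
        \frac{\|\wh{\bbeta}_{s}-\balpha_{\ls}\|}{\|\balpha_{\ls}\|}\leq 2\cdot\ind_{\{s<r\}}+2\,\{C_{r}+1\}\,\frac{\sigma^2}{\lambda_{r}(\bSigma_{\bq})}+2\,\frac{\wt{M}_{s}\gamma}{\nu}.
    \end{align*}
\end{theorem}

The original theorem corresponds to a particular choice of $\gamma$, which we now recall. Suppose that $(\bx,y)$ has finite fourth moments. For the orthogonal projection $\bx_{\mB}$ of $\bx$ onto a subspace $\mB$, with covariance $\bSigma_{\mB}$, let
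\begin{align*}
    L_{y}:=\frac{\E(y^4)^{1/4}}{\sigma_{y}},\quad
    L_{\mB}:=\frac{\E(\|\bx_{\mB}\|^4)^{1/4}}{\E(\|\bx_{\mB}\|^2)^{1/2}},\quad
    R_{\mB,n}:=\E\Big(\max_{1\leq i\leq n}\|\bx_{\mB,i}\|^2\Big),
\end{align*}
where $L_{\mB}:=1$ if $\bx_{\mB}=\bzero$. Consider the three subspaces $\mB_{s}$, its orthogonal complement $\mB_{s}^\bot$ in $\mB_{y}$, and the orthogonal complement $\mB_{y}^\bot$ of $\mB_{y}$ in $\mR(\bSigma)$. Let $\wt{\mB}$ be one that maximizes $L_{\mB}R_{\mB,n}$. With $\rho_{\wt{\mB},n}:=R_{\wt{\mB},n}/\|\bSigma_{\wt{\mB}}\|$ and any $C\geq1$, set
\begin{align*}
    K:=99\,C L_{y}L_{\wt{\mB}}\left\{\frac{\sigma_{y}\|\bSigma_{\wt{\mB}}\|^{1/2}}{\|\bb\|}\vee\frac{\|\bSigma_{\wt{\mB}}\|}{\|\bSigma\|}\right\},\quad
    \delta_{n}:=\sqrt{\frac{\rho_{\wt{\mB},n}\log d}{n}}.
\end{align*}

\begin{theorem}[Theorem~3.8 by \cite{fk2023}]\label{thm:main}
    Let Assumption~\ref{ass:elfm} hold with finite fourth moments, $d\geq2$ and $\sigma^2<\lambda_{r}(\bSigma_{\bq})/(2\{C_{r}+1\})$. Assume that $\dim\mK_{p}(\wh{\bSigma},\wh{\bb})\geq\dim\mK_{p}(\bSigma,\bb)$. Let $1\leq s\leq r$ and $\wt{M}_{s}K\delta_{n}<\nu<1/2$. Then $\wh{\eps}\leq K\delta_{n}/\nu$ with probability at least $1-2\nu$ and, on this event,
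    \begin{align*}
        \frac{\|\wh{\bbeta}_{s}-\balpha_{\ls}\|}{\|\balpha_{\ls}\|}\leq\frac{7}{2}\sqrt{r-s}+5\,\{C_{r}+1\}\,\frac{\sigma^2}{\lambda_{r}(\bSigma_{\bq})}+\frac{5}{2}\,\wt{M}_{s}K\sqrt{\frac{\rho_{\wt{\mB},n}\log d}{n\nu^2}}.
    \end{align*}
\end{theorem}

The condition $d\geq2$ is implicit in the original statement. For $d=1$ one has $\delta_{n}=0$, and the bound with $\sigma=0$ would assert exact recovery of the slope in a simple regression with Gaussian errors. Theorem~\ref{thm:sam.elfm} covers $d=1$ as well.

\section{Discussion}\label{sec:outro}
The proof uses the latent model only through the normal equation for $\balpha_{\ls}$, the convention on its Krylov space and the equality $\|\bSigma_{\bx_{y}}-\bSigma_{\bq}\|=\sigma^2$. Compared with the original statement, Theorem~\ref{thm:sam.elfm} needs no fourth moments, halves the failure probability and has an early-stopping term that does not grow with $r-s$. The choice $\gamma=K\delta_{n}$ in Theorem~\ref{thm:sam} also recovers the model-free Theorem~3.7 by \cite{fk2023}. As in that work, the stability constants are not made explicit, and they can be large when a Krylov space is nearly degenerate. The results of \cite{carpraux1996} and \cite{kuznetsov1997} remain useful for evaluating them.

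\appendix

\section{Auxiliary Results}\label{app:aux}

\subsection{Random Vectors}\label{app:aux:rand}

\begin{lemma}\label{lem:moments}
    Under Assumption~\ref{ass:2nd}, if $\gamma_{n}\leq1$ then $\E(\wh{\eps})\leq\gamma_{n}$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:moments}}]
    We work in the $d$-dimensional space $\mR(\bSigma)$ and write $m:=\max_{i}\|\bx_{i}\|^2$ and $\ell:=1+2\log d$. Let $g_{1},\ldots,g_{n}$ be standard Gaussian variables, independent of each other and of everything else, and let $\E_{g}$ be the expectation over them. For independent integrable random vectors or matrices $Z_{i}$, with independent copies $Z_{i}'$,
    \begin{align}\label{eq:sym}
        \E\Big\|\sum_{i}(Z_{i}-\E Z_{i})\Big\|\leq\E\Big\|\sum_{i}\sign(g_{i})(Z_{i}-Z_{i}')\Big\|\leq\sqrt{2\pi}\;\E\Big\|\sum_{i}g_{i}Z_{i}\Big\|.
    \end{align}
    The first step uses Jensen's inequality and the symmetry of $Z_{i}-Z_{i}'$. The second uses the triangle inequality and Jensen's inequality over the $|g_{i}|$, which have mean $\sqrt{2/\pi}$.

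    Take first $Z_{i}=\bx_{i}y_{i}$. Since $\E_{g}\|\sum_{i}g_{i}\bx_{i}y_{i}\|^2\leq m\sum_{i}y_{i}^2$, Equation~\eqref{eq:sym} and the Cauchy--Schwarz inequality give
    \begin{align}\label{eq:vec}
        \frac{\E\|\wh{\bb}-\bb\|}{\|\bb\|}\leq\frac{\sigma_{y}}{\|\bb\|}\sqrt{\frac{2\pi R_{n}}{n}}\leq\frac{\sqrt{2\pi}}{11}\,\gamma_{n}.
    \end{align}

    Take next $Z_{i}=\bx_{i}\bx_{i}^\top$ and let $\bS:=\sum_{i}g_{i}\bx_{i}\bx_{i}^\top$. For an integer $k\geq1$, Gaussian integration by parts in $\Tr(\bS^{2k})=\sum_{i}g_{i}\,\bx_{i}^\top\bS^{2k-1}\bx_{i}$ gives
    \begin{align*}
        \E_{g}\Tr(\bS^{2k})=\sum_{i=1}^n\sum_{j=0}^{2k-2}\E_{g}\big\{(\bx_{i}^\top\bS^{j}\bx_{i})(\bx_{i}^\top\bS^{2k-2-j}\bx_{i})\big\}\leq(2k-1)\,mn\|\wh{\bSigma}\|\;\E_{g}\Tr(\bS^{2k-2}),
    \end{align*}
    because each product in braces is at most $\|\bx_{i}\|^2\,\bx_{i}^\top\bS^{2k-2}\bx_{i}$, by H\"older's inequality in an eigenbasis of $\bS$. Iterating down to $\Tr(\bS^0)=d$ yields $\E_{g}\|\bS\|^{2k}\leq d\,\{(2k-1)mn\|\wh{\bSigma}\|\}^k$. For $k=\lfloor\log d\rfloor+1$ we have $d^{1/k}\leq\mathrm{e}$ and $2k-1\leq\ell$, so that $\E_{g}\|\bS\|\leq(\mathrm{e}\,\ell\,mn\|\wh{\bSigma}\|)^{1/2}$. By Equation~\eqref{eq:sym} and the Cauchy--Schwarz inequality, the finite number $u:=\E\|\wh{\bSigma}-\bSigma\|/\|\bSigma\|$ satisfies
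    \begin{align*}
        u\leq a\sqrt{1+u},\quad a:=\sqrt{\frac{2\pi\mathrm{e}\,\ell R_{n}}{n\|\bSigma\|}}\leq\frac{\sqrt{2\pi\mathrm{e}}}{11}\,\gamma_{n}\leq1,
    \end{align*}
    where we used $\|\bb\|\leq\sigma_{y}\|\bSigma\|^{1/2}$. Hence $u\leq a+u/2$, that is, $u\leq2a$. Adding Equation~\eqref{eq:vec} proves the claim, since $\sqrt{2\pi}\,(1+2\sqrt{\mathrm{e}})<11$.
\end{proof}

\subsection{Numerical Perturbation Theory}\label{app:aux:pert}

\begin{lemma}\label{lem:stab}
    Let $\bA\neq\bzero$ be positive semidefinite. If $\mK_{s}(\bA,\bb)$ has dimension $s$, then it has a stability constant.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stab}}]
    We have $\bU=\bG(\bG^\top\bG)^{-1}\bG^\top$ with $\bG:=(\bb,\bA\bb,\ldots,\bA^{s-1}\bb)$. This is a rational function of $(\bA,\bb)$ whose denominator $\det(\bG^\top\bG)$ is nonzero at the given pair. It is therefore Lipschitz nearby, so Equation~\eqref{eq:stab} holds with some constant for perturbations up to some size $\eps_{0}>0$. For larger ones it holds with the constant $1/\eps_{0}$, because $\|\wt{\bU}-\bU\|\leq1$.
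\end{proof}

\begin{lemma}\label{lem:pert}
    Let $\bA,\wt{\bA}$ be positive semidefinite and let $\bU\neq\bzero$ and $\wt{\bU}$ be orthogonal projections. Suppose that $\bv^\top\bA\bv\geq\mu\|\bv\|^2$ for all $\bv\in\mR(\bU)$, with $\mu>0$. If $\bbeta\in\mR(\bU)$ and $\wt{\bbeta}\in\mR(\wt{\bU})$ satisfy $\bU\bA\bbeta=\bb$ and $\wt{\bU}\wt{\bA}\wt{\bbeta}=\wt{\bb}$, then
    \begin{align*}
        \mu\,\|\wt{\bbeta}-\bbeta\|\leq\|\wt{\bb}-\bb\|+\big\{\|\wt{\bA}-\bA\|+2\,\|\bA\|\,\|\wt{\bU}-\bU\|\big\}\,\|\wt{\bbeta}\|.
    \end{align*}
    If $\bU$ commutes with $\bA$, the factor $2$ can be replaced by $1$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pert}}]
    The symmetric matrix $\bT:=\bU\bA\bU+\mu(\bI-\bU)$ has all eigenvalues at least $\mu$, and $\bT\bbeta=\bb$. Expanding the right-hand side below, with $\wt{\bU}\wt{\bA}\wt{\bbeta}=\wt{\bb}$ and $\wt{\bU}\wt{\bbeta}=\wt{\bbeta}$, shows that
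    \begin{align}\label{eq:identity}
        \bT(\wt{\bbeta}-\bbeta)=(\wt{\bb}-\bb)+\wt{\bU}(\bA-\wt{\bA})\wt{\bbeta}+(\bU-\wt{\bU})(\bA-\mu\bI)\wt{\bbeta}-\bU\bA(\bI-\bU)\wt{\bbeta}.
    \end{align}
    Now take norms, using $\|\bA-\mu\bI\|\leq\|\bA\|$, which holds as $0<\mu\leq\|\bA\|$, and $(\bI-\bU)\wt{\bbeta}=(\wt{\bU}-\bU)\wt{\bbeta}$. The last term vanishes when $\bU$ commutes with $\bA$.
\end{proof}

\section{Proofs}\label{app:proof}

\subsection{Proofs for Section~\ref{sec:pls:pop}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pop}}]
    With $\bh:=\bbeta_{t}-\bbeta_{s}\in\mB_{t}$, the claim is that $\bh^\top\bbeta_{s}\geq0$. We use the usual representation of $\bbeta_{s}$ through Ritz values, as in \cite{lingjaerde2000}. Let $\theta_{1},\ldots,\theta_{s}>0$ be the eigenvalues of $\bSigma_{s}:=\bU_{s}\bSigma\bU_{s}$ on $\mB_{s}$, and define a polynomial $f$ of degree $s-1$ by $1-zf(z)=\prod_{j}(1-z/\theta_{j})$. Then $f(\theta_{j})=1/\theta_{j}$ and $f(0)=\sum_{j}1/\theta_{j}>0$. Since $\bSigma_{s}^j\bb=\bSigma^j\bb$ for $j<s$,
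    \begin{align*}
        \bbeta_{s}=f(\bSigma_{s})\bb=f(\bSigma)\bb=f(0)\,\bb+\bSigma\bv\quad\text{for some }\bv\in\mB_{s}.
    \end{align*}
    Equation~\eqref{eq:normal}, for $s$ and for $t$, shows that $\bSigma\bh$ is orthogonal to $\mB_{s}$ and that $\bh^\top\bb=\bh^\top\bSigma\bbeta_{t}$. Therefore,
    \[
        \bh^\top\bbeta_{s}=f(0)\,\bh^\top\bb=f(0)\,\bh^\top\bSigma(\bbeta_{s}+\bh)=f(0)\,\bh^\top\bSigma\bh\geq0.\qedhere
    \]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pop.elfm}}]
    Let $\bU_{\bq}$ be the orthogonal projection onto $\mR(\bSigma_{\bq})=\mK_{r}(\bSigma_{\bq},\bb)$, which commutes with $\bSigma_{\bq}$. Since $\|\bSigma_{\bx_{y}}-\bSigma_{\bq}\|=\sigma^2$, Equations~\eqref{eq:adapt} and~\eqref{eq:stab} give $\|\bSigma_{\bq}\|\,\|\bU_{r}-\bU_{\bq}\|\leq C_{r}\sigma^2$. Lemma~\ref{lem:pert}, applied to $\bU_{\bq}\bSigma_{\bq}\balpha_{\ls}=\bb$ and $\bU_{r}\bSigma_{\bx_{y}}\bbeta_{r}=\bb$ with $\mu=\lambda_{r}(\bSigma_{\bq})$, yields the first inequality. The second follows from $\|\bbeta_{r}\|\leq\|\balpha_{\ls}\|+\eta\|\bbeta_{r}\|$ and $\eta<1/2$.
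\end{proof}

\subsection{Proofs for Section~\ref{sec:pls:sam}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sam}}]
    Since $\gamma_{n}\leq\gamma\leq\nu/\wt{M}_{s}\leq1$, the probability bound follows from Lemma~\ref{lem:moments} and Markov's inequality. Let $D:=\|\wh{\bbeta}_{s}-\bbeta_{s}\|$. We have $\|\wh{\bU}_{s}-\bU_{s}\|\leq\wt{C}_{s}\wh{\eps}$ by Equation~\eqref{eq:stab}, and $\|\bb\|\leq\|\bSigma\|\,\|\bbeta_{s}\|$ by Equation~\eqref{eq:normal}. Lemma~\ref{lem:pert}, applied to $\bU_{s}\bSigma\bbeta_{s}=\bb$ and $\wh{\bU}_{s}\wh{\bSigma}\wh{\bbeta}_{s}=\wh{\bb}$ with $\mu=\mu_{s}$, gives
    \begin{align*}
        D\leq\frac{\|\bSigma\|}{\mu_{s}}\,\wh{\eps}\,\big\{\|\bbeta_{s}\|+(2\wt{C}_{s}+1)\|\wh{\bbeta}_{s}\|\big\}\leq\frac{1}{2}\,\wt{M}_{s}\,\wh{\eps}\,\big\{\|\bbeta_{s}\|+D\big\},
    \end{align*}
    where we used $2\wt{C}_{s}+2\leq4\wt{C}_{s}+1$. On the event we have $\wt{M}_{s}\wh{\eps}\leq\wt{M}_{s}\gamma/\nu\leq1$, and so $D\leq(\wt{M}_{s}\gamma/\nu)\|\bbeta_{s}\|$. Theorem~\ref{thm:pop} gives $\|\bbeta_{s}\|\leq\|\bbeta_{t}\|$ and $\|\bbeta_{s}-\bbeta_{t}\|\leq\ind_{\{s<t\}}\|\bbeta_{t}\|$. The claim follows by the triangle inequality.
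\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sam.elfm}}]
    Theorem~\ref{thm:sam} with $t=r$ and Theorem~\ref{thm:pop.elfm} give
    \[
        \|\wh{\bbeta}_{s}-\balpha_{\ls}\|\leq\big\{\ind_{\{s<r\}}+\wt{M}_{s}\gamma/\nu+\eta\big\}\,\|\bbeta_{r}\|,\quad \|\bbeta_{r}\|\leq2\,\|\balpha_{\ls}\|.\qedhere
    \]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
    The subspaces $\mB_{s},\mB_{s}^\bot,\mB_{y}^\bot$ decompose $\mR(\bSigma)$ orthogonally, and all moment ratios are at least one. Hence $R_{n}\leq\sum_{\mB}L_{\mB}R_{\mB,n}\leq3L_{\wt{\mB}}^2R_{\wt{\mB},n}$. Also, $1+2\log d\leq4\log d$ for $d\geq2$. Therefore,
    \begin{align*}
        \gamma_{n}\leq11\sqrt{12}\;L_{\wt{\mB}}\,\frac{\sigma_{y}\|\bSigma_{\wt{\mB}}\|^{1/2}}{\|\bb\|}\,\delta_{n}\leq K\delta_{n}.
    \end{align*}
    Since $\dim\mK_{p}(\wh{\bSigma},\wh{\bb})\geq r_{y}\geq s$, Assumption~\ref{ass:sam} holds with $\gamma=K\delta_{n}$. The event has probability at least $1-\nu$ by Theorem~\ref{thm:sam}, and each term in Theorem~\ref{thm:sam.elfm} is at most the corresponding term of the claim.
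\end{proof}

\begin{remark}\label{rem:compat}
    Theorems~\ref{thm:sam} and~\ref{thm:sam.elfm} remain true without Assumption~\ref{ass:sam}(i), although Theorem~\ref{thm:main} does not need this. If $\mK_{s}(\wh{\bSigma},\wh{\bb})$ has dimension less than $s$, it is $\wh{\bSigma}$-invariant, so $\wh{\bSigma}\wh{\bbeta}_{s}=\wh{\bb}$. Along the segment from $(\wh{\bSigma},\wh{\bb})$ to $(\bSigma,\bb)$, the determinant $\det(\bG^\top\bG)$ from Lemma~\ref{lem:stab} is a nonzero polynomial. Thus some sequence of pairs on the segment converges to $(\wh{\bSigma},\wh{\bb})$ and has $s$-dimensional Krylov spaces. Any limit point $\wt{\bU}$ of their projections is an orthogonal projection with $\|\wt{\bU}-\bU_{s}\|\leq\wt{C}_{s}\wh{\eps}$ whose range contains $\mK_{s}(\wh{\bSigma},\wh{\bb})$. It can replace $\wh{\bU}_{s}$ in the proof of Theorem~\ref{thm:sam}.
\end{remark}

\end{document}
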